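# Lossy Computing of Correlated Gaussian Sources with Fractional Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lossy computing with fractional sampling, an encoder observes a fraction of the samples of each of $K$ correlated sources and describes a function of them at rate $R$. This paper asks whether it helps to replace the samples of each source by the same number of non-adaptive linear measurements of that source. The sources are memoryless and jointly Gaussian, the function is a weighted sum, and the distortion is quadratic. For two sources, sampling is shown to be optimal for all correlations, weights, budgets and rates. For any number of independently corrupted observations of a common signal, with their maximal-ratio combination as the function, the distortion-rate function is characterized by time-sharing among tight fusion frames. In this model, sampling is optimal for all budgets and rates if and only if the signal-to-noise ratios are superincreasing. For the sum of positively equicorrelated sources with equal budgets, the result is explicit: the number of sources measured together, an integer under sampling, ranges over the Kruglyak–Rabanovich–Samoilenko set. For general covariances, linear measurements increase the recovered variance by a factor of at most $K$, and for every $K\ge5$ the factor can exceed $K/8$.

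## I. Introduction

The energy that a sensor spends on acquisition grows with the number of real values it digitizes. Liu, Simeone and Erkip [1] model this cost by allowing an encoder to observe only $n\theta_k$ of the $n$ samples of source $S_k$. The observations are compressed to $nR$ bits, from which a decoder estimates a symbol-by-symbol function $T$ of the sources. They show, for two sources, that the best overlap between the two sets of sampling instants depends on the function, the correlation and the rate.

The same cost model applies to an interface that digitizes $n\theta_k$ linear combinations of the samples of its own source. We call this *lossy computing with fractional linear measurements*, and ask when it improves on sampling. For one memoryless Gaussian source it cannot, since a rotation of the block turns any measurements into samples. With several sources, a single rotation must serve all of them, which is possible only if the projections onto the measured subspaces commute.

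As an illustration, take three sources with budgets $1/2$. Three sets that each contain half of the instants have an average pairwise overlap of at least $1/6$. Suppose instead that each interface takes one measurement of every two consecutive samples, along three lines at $60^\circ$ to one another. The corresponding overlap, $\frac12\operatorname{tr}(P_jP_k)$ for projections $P_j$ and $P_k$, is then $1/8$. This configuration is familiar from violations of Bell inequalities. It satisfies $P_1+P_2+P_3=\frac32I$, and we will see that it performs as if one and a half sources were sampled at every instant.

Several lines of work are related to this problem. The sampling rate-distortion theory of [2], [3] treats the selection of components of a multiple source, and [4] treats filtered sampling of a Gaussian source with memory. Separate linear measurements at each terminal define the distributed Karhunen–Loève transform [5], which has been studied through iterative algorithms, bounds and large-dimension limits [5]–[7].

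The closest results concern fusion frames [8] and have no rate constraint. Kutyniok *et al.* [9] show that tight fusion frames minimize the error in estimating a white signal from equally noisy projections. Casazza and Fickus [10] and Massey *et al.* [11] show that minimizers of a convex frame potential split into tight pieces. Dykema *et al.* [12] use the scalar sums of projections classified in [13] to minimize pairwise overlaps, in a study of quantum correlations. Under a rate constraint the objective is neither convex nor concave in the spectrum of the measurements, so these arguments do not apply. To our knowledge, the distortion-rate functions below were not previously known.

The paper is organized as follows. Sections II and III give the model and a general expression for the distortion-rate function. Section IV shows that sampling is optimal for two sources. Section V contains the main result, the distortion-rate function of $K$ sources with a common component when the weights are matched to the noise levels. It also determines when sampling is optimal in that model. Section VI bounds the advantage of linear measurements for general covariances. The longer proofs are in the appendices.

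## II. System Model

The vectors $(S_{1,i},\dots,S_{K,i})$, $i=1,\dots,n$, are i.i.d., zero-mean and jointly Gaussian. The decoder estimates $T_i=\sum_k w_kS_{k,i}$, whose variance is $\sigma^2>0$. The *measurement budget* is $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in[0,1]^K$. A budget common to all sources is denoted by $\theta$.

*Definition 1:* An $(n,R,D,\boldsymbol\theta)$ code has three parts:

- fixed real matrices $A_k$ with $n$ columns and at most $n\theta_k$ rows;
- an encoder that maps $Y=(A_1S_1^n,\dots,A_KS_K^n)$ to one of at most $2^{nR}$ messages;
- a decoder that maps the message to $\hat T^n$, with $\frac1nE\|T^n-\hat T^n\|^2\le D$.

*Definition 2:* The distortion-rate function $D(R,\boldsymbol\theta)$ is the infimum of the $D$ for which such codes exist for all large $n$. Restricting the rows of each $A_k$ to coordinate vectors gives the function $D_s(R,\boldsymbol\theta)$ of fractional sampling. The *recovered variances* are $G=\sigma^2-D$ and $G_s=\sigma^2-D_s$.

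Only the row space of $A_k$ matters, so we represent $A_k$ by the orthogonal projection $P_k$ onto that space.

*Definition 3:* A *design* of length $n$ is a tuple $P=(P_1,\dots,P_K)$ of orthogonal projections on $\mathbb R^n$. Its *profile* is $\mathbf t=(\operatorname{rank}P_k/n)_{k}$, and it is *feasible* if $\mathbf t\le\boldsymbol\theta$. It is *irreducible* if no proper nonzero subspace is invariant under every $P_k$.

Time-sharing corresponds to a direct sum of designs. Since projections are symmetric, every design is an orthogonal direct sum of irreducible ones.

## III. Rate-Distortion Trade-Off with Fractional Linear Measurements

For a design $P$, let $C$ be the covariance matrix of $E[T^n\mid Y]$, with eigenvalues $\lambda_1,\dots,\lambda_n\in[0,\sigma^2]$. Define
$$G_P(R)=\max\Big\{\frac1n\sum_i\lambda_i(1-2^{-2r_i}):\ r_i\ge0,\ \sum_ir_i\le nR\Big\}.$$

**Lemma 1.** *We have $G(R,\boldsymbol\theta)=\sup_PG_P(R)$ over all feasible designs. The same supremum over feasible commuting designs equals $G_s(R,\boldsymbol\theta)$.*

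*Proof:* With $V=E[T^n\mid Y]$, orthogonality gives
$$E\|T^n-\hat T^n\|^2=n\sigma^2-\operatorname{tr}C+E\|V-\hat T^n\|^2.$$
The rate-distortion theorem for the Gaussian vector $V$ [14, Ch. 10] gives the converse. Applied to repetitions of the design, it also gives achievability. A rotation of $\mathbb R^n$ applied to all sources preserves their joint law, and commuting projections are diagonalized by one such rotation. This proves the second claim. ∎

It is convenient to replace the rate by a water level $\nu>0$. Let $\kappa=2\ln2$ and
$$\varphi_\nu(\lambda)=\max_{r\ge0}\big[\lambda(1-2^{-2r})-\kappa\nu r\big]=\begin{cases}\lambda-\nu-\nu\ln(\lambda/\nu),&\lambda>\nu,\\0,&\lambda\le\nu.\end{cases}$$
This function is convex, nondecreasing and continuously differentiable in $\lambda$.

**Lemma 2.** *Let $\mathcal C$ be a nonempty class of designs closed under direct sums. Set $G_{\mathcal C}=\sup_{P\in\mathcal C}G_P$ and $\Phi_{\mathcal C}(\nu)=\sup_{P\in\mathcal C}\frac1n\operatorname{tr}\varphi_\nu(C)$. Then*
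$$\Phi_{\mathcal C}(\nu)=\sup_{R\ge0}\,[G_{\mathcal C}(R)-\kappa\nu R],\qquad G_{\mathcal C}(R)=\inf_{\nu>0}\,[\Phi_{\mathcal C}(\nu)+\kappa\nu R].\tag{1}$$

*Proof:* The first identity follows by exchanging suprema. The function $G_{\mathcal C}$ is nondecreasing, is midpoint concave by time-sharing, and lies between $0$ and $\sigma^2(1-2^{-2R})$. It is therefore continuous and concave, and the second identity is concave duality. ∎

We write $\Phi$ and $\Phi_s$ for the classes of feasible designs and of feasible commuting designs. By Lemma 2, sampling is optimal at all rates if and only if $\Phi(\nu)=\Phi_s(\nu)$ for all $\nu>0$.

## IV. Two Sources

**Proposition 1.** *Let $S_1,S_2$ have unit variances and any correlation $\rho\in[-1,1]$. For all weights, budgets and rates, $D(R,\boldsymbol\theta)=D_s(R,\boldsymbol\theta)$.*

*Proof:* See Appendix A. ∎

Two subspaces can meet at arbitrary principal angles, whereas sampling produces only $0^\circ$ (overlap) and $90^\circ$ (no overlap). Proposition 1 says that intermediate angles are never needed. In particular, the Gaussian distortion-rate functions in [1, Sec. IV] cannot be improved by fractional linear measurements.

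## V. Sources with a Common Component

In this section the weights $w_k$ are positive, and
$$E[S_jS_k]=\rho+\frac{\gamma}{w_k}1_{\{j=k\}},\qquad\gamma>0,\qquad b:=\gamma+\rho\sum_kw_k>0.\tag{2}$$
For $\rho>0$, this means that $S_k=X+N_k$, where $X$ has variance $\rho$ and the $N_k$ are independent noises. The weight $w_k$ is proportional to the signal-to-noise ratio of source $k$. Thus $T$ is the maximal-ratio combination, a multiple of $E[X\mid S_1,\dots,S_K]$. The choice $w_k=1$, $\gamma=1-\rho$ gives the sum of equicorrelated unit-variance sources, which for $K=2$ is the set-up of [1, Sec. IV-B].

### A. Computation of $T=\sum_kw_kS_k$

*Definition 4:* The *overlap operator* of a design is $Q=\sum_kw_kP_k$. The design is *tight at level $q$* if $Q=qI$. In that case $q=\sum_kw_kt_k$.

A tight design of positive level is a weighted tight fusion frame [8]. Every design of length one is tight.

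**Lemma 3.** *Under (2), $C=v(Q)$, where*
$$v(q)=\frac{b^2q}{\gamma+\rho q}.$$

*Proof:* Take each $A_k$ with orthonormal rows, and let $B$ stack the matrices $\sqrt{w_k}A_k$, so that $B^{\mathsf T}B=Q$. The vector $(\sqrt{w_k}A_kS_k^n)_k$ has covariance $\gamma I+\rho BB^{\mathsf T}$. Since $E[TS_k]=b$, its cross-covariance with $T^n$ is $bB$. Hence $C=b^2B^{\mathsf T}(\gamma I+\rho BB^{\mathsf T})^{-1}B=v(Q)$. ∎

**Proposition 2.** *Under (2), for every $K$, budget and rate,*
$$D(R,\boldsymbol\theta)=\sigma^2-\sup\sum_j\pi_j\,v(q_j)\,(1-2^{-2r_j}).\tag{3}$$
*The supremum is over finite families of tight designs, with levels $q_j$ and profiles $\mathbf t^{(j)}$, and over $\pi_j,r_j\ge0$ such that*
$$\sum_j\pi_j\le1,\qquad\sum_j\pi_j\mathbf t^{(j)}\le\boldsymbol\theta,\qquad\sum_j\pi_jr_j\le R.$$
*Allowing only designs of length one, with profiles in $\{0,1\}^K$, gives $D_s(R,\boldsymbol\theta)$. If $\rho\le0$, then $D=D_s$.*

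*Proof:* See Appendix B. ∎

The block is thus divided into fractions that are coded separately, as in [1], and each fraction is measured by a tight design. The question of when sampling is optimal can now be answered from the weights.

**Proposition 3.** *Assume (2) with $\rho>0$ and $w_1\ge\dots\ge w_K$. Then $D=D_s$ for all rates and budgets if and only if the weights are superincreasing, that is,*
$$w_k\ge w_{k+1}+\dots+w_K\quad\text{for every }k.\tag{4}$$

*Proof:* See Appendix C. ∎

We will use the following description of designs of length two. The projection onto the line at angle $\alpha$ is
$$\frac12I+\frac12\begin{pmatrix}\cos2\alpha&\sin2\alpha\\\sin2\alpha&-\cos2\alpha\end{pmatrix}.$$
Lines at angles $\alpha_k$ therefore form a tight design exactly when
$$\sum_kw_ke^{2\mathrm i\alpha_k}=0,\tag{5}$$
which says that they describe a closed polygon with sides $w_k$.

**Proposition 4.** *Assume (2) with $K=3$. In (3) it suffices to use the eight designs of length one and, when $w_1,w_2,w_3$ satisfy the strict triangle inequalities, one design of length two. This design has profile $(\frac12,\frac12,\frac12)$ and level $\frac12(w_1+w_2+w_3)$.*

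*Proof:* It suffices to list the irreducible tight designs. In a tight design $P_3$ is a linear combination of $I,P_1,P_2$. Two projections have a common invariant subspace of dimension one or two [15], so the length is at most two. At length two all three ranks equal one, since if one projection were $0$ or $I$ the other two would commute. By (5), such a design exists and is irreducible exactly when the weights form a nondegenerate triangle. ∎

### B. Computation of $T=S_1+\dots+S_K$

We now take unit-variance sources with common correlation $0<\rho<1$, unit weights, and a common budget $0<\theta\le1$. Then
$$v(q)=\frac{(1+(K-1)\rho)^2\,q}{1-\rho+\rho q},\qquad\sigma^2=v(K).$$
For integer $q$, $v(q)$ is the variance of the estimate of $T$ from $q$ of the sources.

Define $\mathcal Q_2=\{0,1,2\}$ and $\mathcal Q_3=\{0,1,\frac32,2,3\}$. For $K\ge4$, define
$$\mathcal Q_K=\Lambda_K\cup\Big[\frac{K-\sqrt{K^2-4K}}2,\ \frac{K+\sqrt{K^2-4K}}2\Big]\cup(K-\Lambda_K),$$
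where $\Lambda_K$ consists of $0$, $1$ and their iterates under $x\mapsto1+1/(K-1-x)$. For example, $\mathcal Q_4=\{2\}\cup\{2\pm2/j:j\ge1\}$. Kruglyak, Rabanovich and Samoilenko [13] proved that $qI$ is a sum of $K$ orthogonal projections on some $\mathbb C^n$ if and only if $q$ is a rational point of $\mathcal Q_K$.

**Proposition 5.** *In this setting, for $K\ge2$,*
$$D(R,\theta)=\sigma^2-\sup E\big[v(q)(1-2^{-2r})\big],\tag{6}$$
*where the supremum is over finitely supported random pairs $(q,r)\in\mathcal Q_K\times[0,\infty)$ with $E[q]\le K\theta$ and $E[r]\le R$. Replacing $\mathcal Q_K$ by $\{0,1,\dots,K\}$ gives $D_s(R,\theta)$.*

*Proof:* A projection on $\mathbb C^n$ is also a projection on $\mathbb R^{2n}$. The levels of tight designs are therefore the rational points of $\mathcal Q_K$, and these are dense in $\mathcal Q_K$. Summing the budget constraints in Proposition 2 gives $E[q]\le K\theta$. Conversely, the direct sum of the $K$ cyclic relabelings of a tight design of level $q$ has profile $(q/K,\dots,q/K)$, so this single constraint suffices. The same argument applies to sampling. ∎

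The next result describes how the solution depends on the rate.

**Proposition 6.** *In the setting of Proposition 5, the following hold.*

1. *For $R>0$,*
$$D(R,\theta)\ge\sigma^2-\max_{q\ge K\theta}\frac{K\theta}{q}\,v(q)\Big(1-2^{-\frac{2Rq}{K\theta}}\Big),\tag{7}$$
*with equality whenever a maximizer lies in $\mathcal Q_K$.*
2. *For each $q\in\mathcal Q_K$ with $q\ge K\theta$, there is a rate $R>0$ at which any design attaining $G(R,\theta)$ has all nonzero eigenvalues of $Q$ equal to $q$.*
3. *We have $D=D_s$ at all sufficiently small rates and, if $K\theta$ is an integer, at all sufficiently large rates.*
4. *For $K\ge3$, we have $D<D_s$ at some rate if and only if $\theta<1-1/K$.*

*Proof:* See Appendix D. ∎

Since $\operatorname{tr}Q$ is an integer, a design as in part 2 has length at least the denominator of $q$. Hence four sources can require arbitrarily long designs. For $K\ge5$, an irrational $q\ge K\theta$ in $\mathcal Q_K$ gives a rate at which no design of finite length is exactly optimal.

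Parts 3 and 4 show that the rate constraint itself can create the advantage. If $K\theta\in\{1,\dots,K-2\}$, sampling is optimal at both low and high rates, yet it is strictly suboptimal at some rates in between.

### C. Numerical Results

Let $K=3$ and $\rho=1/2$, so that $\sigma^2=6$ and $v(q)=8q/(1+q)$. For $\theta=1/2$ and $R\ge1$, evaluating (6) gives
$$D=\frac65+\frac{24}5\,2^{-2R},\qquad D_s=\frac43+\frac8{\sqrt3}\,2^{-2R}.$$
The first is attained by the three lines of Section I, and the second by sampling one and two sources equally often.

For $\theta=1/3$, the two functions agree at low and at high rates. At $R=1/2$, however, $D\approx3.931$ while $D_s\approx3.977$. The optimal design uses the three lines on two thirds of the block and leaves the rest unmeasured.

## VI. General Gaussian Sources

The gains in the last example are small. This section shows how large they can be for other covariances.

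**Proposition 7.** *For all jointly Gaussian sources, weights and budgets, $G(R,\boldsymbol\theta)\le K\,G_s(R/K,\boldsymbol\theta)$. For a common budget $\theta>0$,*
$$\sigma^22^{-2R}\le D(R,\theta)\le D_s(R,\theta)\le\sigma^2\big(1-\theta+\theta\,2^{-2R/\theta}\big).\tag{8}$$

*Proof:* Order the budgets so that $\theta_1\ge\dots\ge\theta_K$, and let $U_k$ be the range of $P_k$ in a feasible design. Replace $U_k$ by $U_k+\dots+U_K$, which has dimension at most $Kn\theta_k$. This cannot decrease $C$, and the new projections commute because their ranges are nested. Appending $(K-1)n$ unmeasured instants makes the design feasible and divides both the rate and the recovered variance by $K$.

In (8), the lower bound holds even if $T^n$ is observed. The upper bound is achieved by sampling all sources at the same instants. ∎

A single source model can meet the lower bound in (8) with linear measurements while nearly meeting the upper bound with sampling.

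**Proposition 8.** *For every $\theta\in(0,1)$ and $\epsilon>0$, there are $K$ and Gaussian sources with a circulant, singular covariance matrix whose average $T$ has unit variance and satisfies, for all $R\ge0$,*
$$D(R,\theta)=2^{-2R},\qquad D_s(R,\theta)\ge1-\theta+\theta\,2^{-2R/\theta}-\epsilon.$$
*Moreover, for every $K\ge5$ there are such sources and a common budget for which $G>\frac K8G_s$ at all sufficiently large rates.*

*Proof:* See Appendix E. ∎

The example places the sensors on a ring, where they observe a common signal together with strong interference at high spatial frequencies. Sampling can cancel the interference only by reading most sensors at once. Linear measurements cancel it with one value per sensor per block. Similar effects underlie time-sequential sampling [16] and the repair of Reed–Solomon codes from partial downloads [17].

## VII. Conclusions

We compared sampling with non-adaptive linear measurements for computing a weighted sum of memoryless Gaussian sources. Sampling is optimal for two sources. For sources with a common component and matched weights, the optimum is obtained by time-sharing among tight designs, and it can improve on sampling as soon as there are three sources. Over all covariances, the largest ratio of recovered variances is of order $K$. The exact constant in that ratio remains open, as does the distortion-rate function for three or more sources outside the model (2).

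## Appendix A: Proof of Proposition 1

Fix $\nu>0$. A pair of projections is a direct sum of commuting pieces and of planes on which both have rank one [15]. Different pieces involve independent source variables, so $\operatorname{tr}\varphi_\nu(C)$ is additive over them.

Consider a plane on which the measured unit vectors $u_1,u_2$ have inner product $c\in[0,1]$. Let $\lambda_+(c)\ge\lambda_-(c)$ be the eigenvalues of $C$ on it, and let $H(c)=\varphi_\nu(\lambda_+)+\varphi_\nu(\lambda_-)$. The values $c=0$ and $c=1$ give commuting projections of the same ranks. By Lemma 2 it suffices to prove
$$H(c)\le\max\{H(0),H(1)\}.\tag{9}$$

If $|\rho|=1$, any two distinct lines reveal the sources on the whole plane. Then $H(c)=H(0)$ for $c<1$, and (9) holds.

Let $|\rho|<1$ and $b_k=E[TS_k]$. The two measurements have covariance $\Gamma$, and their cross-covariance with the two components of $T$ is $(b_1u_1,\ b_2u_2)$. Thus $\lambda_\pm$ are the eigenvalues of $\Gamma^{-1}L$, where
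$$\Gamma=\begin{pmatrix}1&\rho c\\\rho c&1\end{pmatrix},\qquad L=\begin{pmatrix}b_1^2&b_1b_2c\\b_1b_2c&b_2^2\end{pmatrix}.$$
For fixed $z\ne0$, the quotient $z^{\mathsf T}Lz/z^{\mathsf T}\Gamma z$ is a ratio of affine functions of $c\in[-1,1]$ with positive denominator, and so is monotone in $c$. Its maximum $\lambda_+$ over $z$ is therefore quasi-convex in $c$, and its minimum $\lambda_-$ is quasi-concave. Both are even in $c$. Hence on $[0,1]$, $\lambda_+$ is nondecreasing and $\lambda_-$ is nonincreasing. Also $\lambda_-(1)=0$.

Let $c_0$ be the least $c\ge0$ with $\lambda_-(c)\le\nu$. On $[c_0,1]$ we have $H=\varphi_\nu(\lambda_+)\le H(1)$. If $c_0>0$, then on $[0,c_0]$,
$$H=\lambda_++\lambda_--\nu\ln(\lambda_+\lambda_-)+\text{const},$$
where
$$\lambda_++\lambda_-=\frac{b_1^2+b_2^2-2\rho b_1b_2c^2}{1-\rho^2c^2},\qquad\lambda_+\lambda_-=\frac{b_1^2b_2^2(1-c^2)}{1-\rho^2c^2}.$$
Set $y=c^2/(1-\rho^2c^2)$, which increases with $c$. Since $1/(1-\rho^2c^2)=1+\rho^2y$, both expressions are affine in $y$, so $H$ is convex in $y$. Thus $H\le\max\{H(0),H(c_0)\}$ on $[0,c_0]$, and (9) follows. ∎

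## Appendix B: Proof of Proposition 2

On a tight design $C=v(q)I$, so equal rates are optimal within it. Real fractions $\pi_j$ can be approximated from below by rational ones, with the remainder unmeasured. The supremum in (3) is therefore $G_{\mathcal C}(R)$, where $\mathcal C$ is the class of feasible direct sums of tight designs. The statement on $D_s$ follows in the same way.

Fix $\nu>0$ and put $\psi=\varphi_\nu\circ v$. By Lemmas 2 and 3, it remains to replace any design by a direct sum of tight designs of the same total length, without increasing any rank or decreasing $\operatorname{tr}\psi(Q)$.

If $\rho\le0$, then $v$ is convex on $[0,\sum_kw_k]$, and so is $\psi$. By Ky Fan's inequality [18], the spectrum of $\sum_kw_kP_k$ is majorized by the sum of the decreasingly ordered spectra of the terms. That sum is the spectrum obtained when each source is sampled at the first $\operatorname{rank}P_k$ instants. Nested sampling is thus optimal, and $D=D_s$.

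Let $\rho>0$. Designs of given length and ranks form a compact set, so we may take one that maximizes $\operatorname{tr}\psi(Q)$. Each of its irreducible components is a maximizer for its own length and ranks. A component on which $\operatorname{tr}\psi(Q)=0$ can be replaced by zero projections. We show that every other component is tight. From now on, $P$ denotes such a component and $d$ its length.

*Step 1: The eigenvalues can be perturbed freely at fixed trace.* This is a standard property of moment maps, used for frames in [19]. Consider the map
$$(O_1,\dots,O_K)\mapsto\sum_kw_kO_kP_kO_k^{\mathsf T}$$
from $K$-tuples of orthogonal $d\times d$ matrices to symmetric matrices of trace $\operatorname{tr}Q$. Its differential at the identity sends skew-symmetric $\Omega_1,\dots,\Omega_K$ to $\sum_kw_k[\Omega_k,P_k]$.

Suppose that a symmetric matrix $Z$ is orthogonal to the range of the differential. Then $\operatorname{tr}(\Omega[P_k,Z])=0$ for every $k$ and every skew-symmetric $\Omega$. Since $[P_k,Z]$ is itself skew-symmetric, it vanishes. The eigenspaces of $Z$ are then invariant under all $P_k$, so $Z$ is a multiple of $I$ by irreducibility.

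The differential is therefore onto the traceless symmetric matrices. By the submersion theorem, every symmetric matrix near $Q$ with the same trace is the overlap operator of a design with the same ranks.

*Step 2: Unequal eigenvalues are never locally optimal.* The kernel of $Q$ is the common kernel of the $P_k$, which is invariant. Since $Q\ne0$, it follows that $Q$ is positive definite. Let $y$ be its largest eigenvalue, so that $v(y)>\nu$. Suppose that it has another eigenvalue $x<y$. By Step 1,
$$h(\tau)=\psi(x-\tau)+\psi(y+\tau)$$
has a local maximum at $\tau=0$.

If $v(x)\le\nu$, then $h'(0)=\psi'(y)>0$, a contradiction.

If $v(x)>\nu$, set
$$s=x+y,\qquad p=(x-\tau)(y+\tau),\qquad a=\gamma^2+\gamma\rho s,\qquad z=\frac{p}{a+\rho^2p}.$$
Here $a>0$, and $dp/d\tau=x-y\ne0$ at $\tau=0$. Thus $z$ is a valid local coordinate in place of $\tau$. Using $1/(a+\rho^2p)=(1-\rho^2z)/a$, we find
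$$v(x-\tau)+v(y+\tau)=b^2\,\frac{\gamma s+2\rho p}{a+\rho^2p}=b^2\Big[\frac{\gamma s}{a}(1-\rho^2z)+2\rho z\Big],$$
$$v(x-\tau)\,v(y+\tau)=b^4z.$$
Near $\tau=0$, $h$ is therefore an affine function of $z$ minus $\nu\ln z$. This is strictly convex in $z$ and has no interior local maximum, again a contradiction. Hence $Q=yI$. ∎

## Appendix C: Proof of Proposition 3

Suppose that (4) holds. By Proposition 2, it suffices to show that every tight design commutes. We use induction on $K$, the case $K=1$ being trivial. If $P_1$ is $0$ or $I$, the remaining projections form a tight design and the induction hypothesis applies.

Otherwise, $\sum_{k>1}w_kP_k=qI-w_1P_1$ has two eigenvalues that differ by $w_1$. Both lie in $[0,\sum_{k>1}w_k]$, so by (4) they are the endpoints of this interval. Each $P_k$ with $k>1$ then vanishes on the range of $P_1$ and is the identity on its kernel. Thus $P_k=I-P_1$, and the design commutes.

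Suppose now that (4) fails. Write $w(A)=\sum_{k\in A}w_k$. There is a nonempty set $B$ in which every weight is strictly less than $w(B)/2$. Choose $B$ minimal under inclusion, and put $q=w(B)/2$. Take $\theta_k=1/2$ for $k\in B$ and $\theta_k=0$ otherwise. The weights in $B$ are the sides of a closed planar polygon. By (5) there is a feasible tight design of level $q$, so
$$G(R,\boldsymbol\theta)\ge v(q)(1-2^{-2R}).$$

We claim that no $A\subseteq B$ has $w(A)=q$. Let $w_{\max}$ and $w_{\min}$ be the extreme weights in $B$. If $w(A)=w(B\setminus A)=q$, the part containing a largest weight must contain a second element, since $w_{\max}<q$. Then $w_{\max}\le q-w_{\min}<q-w_{\min}/2$. Removing a smallest weight from $B$ would thus preserve its defining property, contrary to minimality.

At every rate, $G_s$ is at most the maximum of $E[v(w(A))]$ over random sets $A\subseteq B$ with $E[w(A)]\le q$. The function $v$ is strictly increasing and strictly concave, and $w(A)\ne q$. This maximum is therefore strictly less than $v(q)$. Hence $D<D_s$ at all sufficiently large rates. ∎

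## Appendix D: Proof of Proposition 6

Let $0<\nu<b^2/\rho=v(\infty)$ and $\psi=\varphi_\nu\circ v$ on $[0,\infty)$. Larger $\nu$ give $\psi=0$ and can be ignored. By (1) and (6), $\Phi(\nu)$ is the supremum of $E[\psi(q)]$ over distributions on $\mathcal Q_K$ with mean at most $K\theta$. Similarly, $\Phi_s(\nu)$ is the maximum over such distributions on $\{0,\dots,K\}$.

*The shape of $\psi$.* Where $z=v(q)/\nu>1$, differentiation gives
$$q\psi'(q)-\psi(q)=\nu(z-1)\Big[\frac{\ln z}{z-1}-\frac{\rho q}{\gamma+\rho q}\Big],\tag{10}$$
$$\psi''(q)=\frac{\gamma}{(\gamma+\rho q)^3}\Big[\nu\Big(\frac\gamma q+\rho\Big)\Big(\frac\gamma q+2\rho\Big)-2\rho b^2\Big].\tag{11}$$
The bracket in (10) decreases strictly in $q$, from a positive limit to a negative one. Let $q^*(\nu)$ be its zero. Then $\psi(q)/q$ is nondecreasing up to $q^*$ and has its unique maximum there.

For fixed $q$, the same bracket increases strictly from negative to positive values as $\nu$ runs over $(0,v(q))$. Hence $q^*$ is an increasing continuous bijection from $(0,b^2/\rho)$ onto $(0,\infty)$.

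The derivative of $q\psi'-\psi$ is $q\psi''$, so $\psi''$ is negative somewhere before $q^*$. The bracket in (11) decreases in $q$, so $\psi$ is strictly concave on $[q^*,\infty)$. Let $\hat\psi$ equal $q\psi(q^*)/q^*$ on $[0,q^*]$ and $\psi$ beyond. It is an increasing concave majorant of $\psi$.

*Part 1.* Set $q_\nu=\max\{K\theta,q^*(\nu)\}$ and
$$R_\nu=\frac{K\theta}{2q_\nu}\log_2\frac{v(q_\nu)}\nu.$$
By Jensen's inequality, $\Phi(\nu)\le\hat\psi(K\theta)=K\theta\,\psi(q_\nu)/q_\nu$. Then (1) gives
$$G(R_\nu,\theta)\le\hat\psi(K\theta)+\kappa\nu R_\nu=\frac{K\theta}{q_\nu}\big(v(q_\nu)-\nu\big).\tag{12}$$
The right side is the objective in (7) at $q=q_\nu$ and $R=R_\nu$. The rate $R_\nu$ is continuous, tends to $\infty$ as $\nu\to0$, and tends to $0$ as $\nu\to b^2/\rho$. This proves (7) for every $R>0$. For $q\in\mathcal Q_K$, the objective is achieved in (6) by placing mass $K\theta/q$ at $q$ and the rest at $0$.

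*Part 2.* Choose $\nu$ with $q^*(\nu)=q$, so that (12) is an equality. Every feasible design satisfies
$$G_P(R_\nu)\le\kappa\nu R_\nu+\tfrac1n\operatorname{tr}\psi(Q),\qquad\operatorname{tr}Q\le nK\theta.$$
Moreover $\psi(x)<x\psi(q)/q$ for $x\notin\{0,q\}$. A design attaining (12) must therefore have its spectrum in $\{0,q\}$.

*Part 3.* For $\nu<\sigma^2=v(K)$ close to $\sigma^2$, we have $q^*(\nu)\ge K$. Then $\psi(q)\le q\psi(K)/K$ on $[0,K]$, and $\Phi(\nu)\le\theta\psi(K)$. At $R=\frac\theta2\log_2(\sigma^2/\nu)$, this gives $G\le\theta(\sigma^2-\nu)$. Sampling all sources at the same instants attains this value, and these $R$ include all sufficiently small positive rates.

For small $\nu$ we have $q_\nu=K\theta$. If this is an integer, sampling attains (12), and the corresponding $R_\nu$ include all sufficiently large rates.

*Part 4.* First let $K\theta\ge K-1$, and note that $\mathcal Q_K$ has no point in $(K-1,K)$.

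- If $q^*\le K-1$, the line through the graph of $\psi$ at $K-1$ and $K$ is increasing and dominates $\hat\psi$ on $\mathcal Q_K$. The distribution on $\{K-1,K\}$ with mean $K\theta$ is therefore optimal.
- If $q^*>K-1$, then $\psi(q)/q$ is nondecreasing on $(0,K-1]$. Mass in that interval can be split between $0$ and $K-1$, preserving the mean, without loss.

In both cases $\Phi(\nu)=\Phi_s(\nu)$, so $D=D_s$ at all rates.

Now let $0<K\theta<K-1$. The point $q'=K-1-\frac1{K-1}$ belongs to $\mathcal Q_K$ and lies in $(K-2,K-1)$. Choose $\nu$ with $q^*(\nu)=q'$. Put $j=0$ if $K\theta\le q'$, and $j=K-1$ otherwise. Let $\ell$ be the line through the graph of $\psi$ at $j$ and $q'$. Mixing these two points gives $\Phi(\nu)\ge\ell(K\theta)$.

By the shape of $\psi$, the line $\ell$ is strictly increasing, and $\psi<\ell$ at every integer in $[0,K]$ other than $j$. A distribution on the integers could reach $\ell(K\theta)$ only by having mean $K\theta$ and being concentrated at $j$. This is impossible because $j\ne K\theta$. Thus $\Phi_s(\nu)<\Phi(\nu)$, and Lemma 2 gives a rate with $D<D_s$. ∎

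## Appendix E: Proof of Proposition 8

Let $m\ge2$, $K\ge2m$ and $\omega_k=2\pi k/K$. Let $\mathcal L\subset\mathbb R^K$ be the space of vectors $(p(\omega_k))_k$, where $p$ is a real trigonometric polynomial of degree at most $m-1$. The projection $\Pi$ onto $\mathcal L^\perp$ is circulant. Define $S_k=X+N_k$, where $X\sim\mathcal N(0,1)$ and $N\sim\mathcal N(0,M\Pi)$ are independent and $M>0$. Since $\mathcal L$ contains the all-ones vector $\mathbf 1$, the average of the sources is $T=X$.

*Linear measurements.* Index a block of length $m$ by $i\in\{-\frac{m-1}2,\dots,\frac{m-1}2\}$, in unit steps. Source $k$ is measured once, along the vector $u_k$ with entries
$$u_k(i)=\cos(i\omega_k)+\sin(i\omega_k).$$
These satisfy
$$u_k(i)\,u_k(j)=\cos((i-j)\omega_k)+\sin((i+j)\omega_k).$$
The numbers $i\pm j$ are integers of absolute value at most $m-1$. As a function of $k$, this product therefore lies in $\mathcal L$, and its average is $1_{\{i=j\}}$. The noise vector at each instant is orthogonal to $\mathcal L$, so
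$$\frac1K\sum_ku_k\,\big(u_k^{\mathsf T}S_k^m\big)=X^m=T^m.$$
The encoder thus knows $T$ exactly. For every $M$ and every $\theta\ge1/m$, we obtain $D(R,\theta)=2^{-2R}$.

*Sampling.* A nonzero trigonometric polynomial of degree at most $m-1$ has at most $2m-2$ zeros in a period. Hence, if $|A|\le K-2m+1$, no nonzero vector of $\mathcal L$ is supported in $A$. For nonempty such $A$, the principal submatrix $\Pi_A$ is positive definite, and
$$\operatorname{Var}E[T\mid S_A]=\mathbf 1^{\mathsf T}(\mathbf 1\mathbf 1^{\mathsf T}+M\Pi_A)^{-1}\mathbf 1\le\frac1M\,\mathbf 1^{\mathsf T}\Pi_A^{-1}\mathbf 1.$$
Let $\delta_M$ be the largest of these bounds. For fixed $K$ and $m$, it tends to $0$ as $M\to\infty$.

The fraction of instants at which at least $K-2m+2$ sources are sampled is at most
$$\alpha=\frac{K\theta}{K-2m+2}.$$
At those instants the estimate has variance at most $1$. The function $x\mapsto x(1-2^{-2R/x})$ has derivative in $[0,1]$. Lemma 1 and concavity in the rate therefore give, for all $R$,
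$$G_s(R,\theta)\le\alpha\big(1-2^{-2R/\alpha}\big)+\delta_M\le\theta\big(1-2^{-2R/\theta}\big)+(\alpha-\theta)+\delta_M.$$

For the first claim, take $m=\lceil1/\theta\rceil$, then $K$ so large that $\alpha-\theta\le\epsilon/2$, and then $M$ so large that $\delta_M\le\epsilon/2$.

For the second claim, given $K\ge5$, let $m$ be an integer nearest to $(K+2)/4$ and let $\theta=1/m$. Then $2\le m\le K/2$, and
$$\frac1\alpha=\frac{m(K+2-2m)}K\ge\frac{(K+2)^2/8-1/2}{K}=\frac{K+4}8.$$
We have $G=1-2^{-2R}$ and $G_s\le\alpha+\delta_M$. Hence $G>\frac K8G_s$ once $M$ and $R$ are large. ∎
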